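# An All-or-Nothing Threshold for Oracle-Robust Online Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much bias in the preference oracle online alignment can tolerate. The policy is an autoregressive log-linear model with $d$ parameters, the KL coefficient is $\beta$, and the training oracle is within $\rho$ of the ideal oracle on every comparison. Up to logarithmic factors, the critical radius is $\rho=\beta/\sqrt d$. Below it, a polynomial-time variant of online DPO comes within $O(\rho^2/\beta)$ of the global optimum of the true objective using $\widetilde O(d/\rho^2)$ labels. The error is optimal up to a constant, the label count is optimal up to logarithms, and no coverage assumption is needed. Above it, for responses of length at least $1/\beta$, every learner with polynomially many labels can be forced to lose a constant fraction of the reward range, even when $\rho\sqrt d$ is arbitrarily small.

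## 1 Introduction

Online reinforcement learning from human feedback (RLHF) trains a language model on comparisons between its own responses. The labels come from a training oracle $P^\star$, which only approximates the ideal oracle $P^{\mathrm{id}}$. Because the policy decides what is compared next, a small systematic error may grow during training. Li, Gaur and Aggarwal (2026) model this error by a pointwise uncertainty set of radius $\rho$. For log-linear policies on a finite response set, they reach an approximate stationary point of a worst-case version of the SAIL loss (Ding et al., 2024).

The underlying question is how much true reward a radius $\rho$ must cost. Stationarity does not answer it, and Li et al. leave autoregressive policies open. Two other lines of work give partial guidance. In linear bandits, misspecification costs $\widetilde O(\rho\sqrt d)$, so performance degrades gradually (Du et al., 2020a; Lattimore et al., 2020). For autoregressive log-linear policies, Foster, Mhammedi and Rohatgi (2025) give a polynomial algorithm, provided that the feedback is unbiased.

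We show that for autoregressive policies the degradation is abrupt. With $n$ labels, the minimax loss in the true KL-regularized objective is

$$
\widetilde\Theta\Big(\frac{\rho^2}{\beta}+\frac{d}{\beta n}\Big)\quad\text{if }\rho\ll\frac{\beta}{\sqrt d},
\qquad\qquad
\Theta(1)\quad\text{if }\rho\gg\frac{\beta}{\sqrt d}.
$$

Here $\ll$ and $\gg$ hide only logarithmic factors, and Corollary 5.3 gives the precise regime. Thus a KL coefficient of order $\rho\sqrt d$ is enough to prevent any amplification of the oracle's bias. With a slightly smaller coefficient, the worst-case loss is constant.

We make three contributions.

- We give a polynomial-time algorithm with true suboptimality $O(\rho^2/\beta)$ below the threshold (Theorem 4.1). Its label complexity is logarithmic in the response length and independent of the vocabulary and the reference policy.
- We show that this error and this label complexity are optimal (Proposition 5.1).
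- We prove a constant loss above the threshold, even for learners with unlimited computation (Theorem 5.2). The hard instances have one prompt and a vocabulary of logarithmic size.

## 2 Problem Setup

Prompts $x\in X$ are drawn from a distribution $\mu$. Responses lie in $Y=V^H$ for a finite vocabulary $V$. A *prefix* is a pair $s=(x,y_{1:h})$ with $0\le h\le H$, and it is *terminal* if $h=H$. We write $sa$ for $s$ followed by the token $a$.

Given a reference policy $\pi_{\mathrm{ref}}$ with full support and features $\psi(s,a)\in\mathbb R^d$ with $\|\psi\|\le1$, define

$$
\pi_\theta(a\mid s)\propto\pi_{\mathrm{ref}}(a\mid s)\exp\big(\theta^\top\psi(s,a)\big).
$$

Responses are generated token by token. This class describes fine-tuning of the last layer of a language model, and $H=1$ gives the finite-response class of Li et al. For a comparison $z=(x,y_1,y_2)$, put

$$
\ell_\theta(x,y)=\log\frac{\pi_\theta(y\mid x)}{\pi_{\mathrm{ref}}(y\mid x)},
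\qquad
h_\theta(z)=\ell_\theta(x,y_1)-\ell_\theta(x,y_2).
$$

For a true reward $r^\star:X\times Y\to[0,1]$ and $\beta\in(0,1]$, the objective is

$$
J(\pi)=\mathbb E_{x\sim\mu}\Big[\mathbb E_{y\sim\pi(\cdot\mid x)}r^\star(x,y)-\beta\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\mathrm{ref}}(\cdot\mid x)\big)\Big].
$$

Its maximizer is $\pi^\star\propto\pi_{\mathrm{ref}}e^{r^\star/\beta}$, and

$$
\mathrm{Gap}(\pi):=J(\pi^\star)-J(\pi)=\beta\,\mathbb E_x\,\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,\pi^\star(\cdot\mid x)\big).\tag{1}
$$

**Assumption 1 (Realizable ideal oracle).** The ideal oracle is the Bradley–Terry oracle $P^{\mathrm{id}}(1\mid z)=\sigma(r^\star(x,y_1)-r^\star(x,y_2))$, where $\sigma$ is the logistic function. Moreover, $\pi^\star=\pi_{\theta^\star}$ for some $\|\theta^\star\|\le B$, where $B\ge1$.

It follows that $P^{\mathrm{id}}(1\mid z)=\sigma(\beta h_{\theta^\star}(z))$ and $|\beta h_{\theta^\star}|\le1$.

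**Assumption 2 (Pointwise misspecification).** The ideal oracle belongs to

$$
U^W(P^\star,\rho)=\Big\{P:\ \sup_z|P(1\mid z)-P^\star(1\mid z)|\le\rho\Big\}.
$$

The training oracle $P^\star$ need not be a Bradley–Terry oracle.

A learner knows $\psi,\pi_{\mathrm{ref}},\beta,B,\rho$ and may draw prompts from $\mu$. It adaptively selects comparisons $z$, receives labels $b\sim\mathrm{Bernoulli}(P^\star(1\mid z))$, and outputs a policy. Let $\mathfrak M_n$ be the smallest worst-case expected gap attainable with $n$ labels. The worst case is over all instances with parameters $(d,H,B,\beta,\rho)$ that satisfy Assumptions 1 and 2.

**Remark 2.1 (Why we measure the true gap).** Take two responses with rewards $1,0$, features $1,0$ and a uniform reference, and let $P^\star=P^{\mathrm{id}}$. The robust SAIL loss equals

$$
\log2-2\sigma'(\theta)\Big[\big(\sigma(1)-\tfrac12\big)\beta\theta-\rho\beta|\theta|-\log\cosh(\beta\theta/2)\Big].
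$$

For $\theta\ge2$, both $\theta\sigma'(\theta)$ and the bracket divided by $\theta$ are decreasing. Every global minimizer therefore has $\theta\le2$, and hence gap at least $0.11-\beta$, even when $\rho=0$.

## 3 Proposed Approach

We first split the error of the pairwise score into a linear term and a sum of token-level divergences. We then locate prefixes where the linear term is informative and the divergences are small. The algorithm takes preconditioned DPO steps (Rafailov et al., 2023) on responses that continue those prefixes.

**Assumption 3 (Radius below the threshold).** For a positive integer $L\ge20\log(2dHB/\rho)$,

$$
0<\rho\le\frac{\beta}{10^4L\sqrt d}.
$$

This assumption is in force in Sections 3 and 4. We set

$$
\delta=2^{-L},\qquad\omega=\frac{\rho^2}{L},\qquad T=\Big\lceil\frac{50dL}{\omega}\Big\rceil,\qquad M=\frac{10H}{\delta^2},\qquad\Sigma_0=\frac{\rho^2}{B^2}I.
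$$

### 3.1 Decomposition of the pairwise score

Fix the current parameter $\theta$. Write $\Delta=\theta^\star-\theta$ and

$$
\xi(s,a)=\psi(s,a)-\mathbb E_{a'\sim\pi_\theta(\cdot\mid s)}\psi(s,a'),
\qquad
\kappa(s)=\mathrm{KL}\big(\pi_\theta(\cdot\mid s)\,\|\,\pi^\star(\cdot\mid s)\big).
$$

**Lemma 3.1 (Decomposition).** Let $s\prec y$ range over the nonterminal prefixes of $(x,y)$. Then

$$
h_{\theta^\star}(z)-h_\theta(z)=\langle\nabla h_\theta(z),\Delta\rangle-\sum_{s\prec y_1}\kappa(s)+\sum_{s\prec y_2}\kappa(s).
$$

Also $\kappa(s)\le\max_a|\langle\Delta,\xi(s,a)\rangle|$. If this maximum is at most $1$, then $\kappa(s)\le\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\langle\Delta,\xi(s,a)\rangle^2$.

*Proof.* We have $\pi^\star(a\mid s)\propto\pi_\theta(a\mid s)e^{\langle\Delta,\xi(s,a)\rangle}$, and $\xi$ is centered. Hence

$$
\kappa(s)=\log\mathbb E_a e^{\langle\Delta,\xi(s,a)\rangle},
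\qquad
\log\frac{\pi^\star(a\mid s)}{\pi_\theta(a\mid s)}=\langle\Delta,\xi(s,a)\rangle-\kappa(s).
$$

Sum over tokens and use $\xi(s,a)=\nabla\log\pi_\theta(a\mid s)$. The last claim follows from $e^t\le1+t+t^2$ for $|t|\le1$. ∎

On full responses the divergence terms can cancel the linear term, and our lower bound exploits this. On a shared prefix the divergence terms cancel each other, and our algorithm exploits that.

### 3.2 Locating informative prefixes

The algorithm maintains a matrix $\Sigma\succeq\Sigma_0$. Write $\|v\|_*^2=v^\top\Sigma^{-1}v$ and define

$$
m(s)=\max_a\|\xi(s,a)\|_*,\qquad
u(s)=\mathbb E_{a\sim\pi_\theta(\cdot\mid s)}\|\xi(s,a)\|_*^2,\qquad
c(s)=\begin{cases}u(s),&m(s)\le1,\\1,&m(s)>1.\end{cases}
$$

All three vanish at terminal prefixes, and $c(s)\in[0,1]$.

A *rollout* from $s$ completes $s$ using $\pi_\theta$. Its *cost* is the sum of $c$ over the prefixes it visits, including $s$. Let $p(s)$ be the probability that the cost is at least $1$. To *test* $s$, draw $M$ fresh rollouts from it, and *flag* it if at least $3M/8$ of them have cost at least $1$.

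A nonterminal prefix $s$ has two *anchors* $s^1,s^2$. If $m(s)\le1$, both equal $s$. Otherwise $s^i=sa_i$, where $a_1,a_2$ maximize $\|\psi(s,a_1)-\psi(s,a_2)\|_*$.

**Procedure Search.**

1. Draw $M$ prompts and one rollout from each. Test every visited prefix. If none is flagged, return $\bot$. Otherwise let $s$ be a flagged prefix.
2. Draw $M$ rollouts from each anchor of $s$. Test every visited prefix that is longer than $s$. If none is flagged, return $s$. Otherwise replace $s$ by a flagged prefix and repeat this step.

Search uses no labels. Terminal prefixes are never flagged, so step 2 runs at most $H$ times.

**Procedure Draw.** If Search returned a prefix, use its anchors. We call this an *exploration round*. If it returned $\bot$, draw a fresh prompt $x$ and set $s^1=s^2=x$. We call this an *on-policy round*. Choose $i_1,i_2\in\{1,2\}$ independently and uniformly. Obtain $y_1,y_2$ by independent rollouts from $s^{i_1},s^{i_2}$, and return the resulting comparison $z$.

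**Definition 3.2 (Tame rollout).** For a rollout, let $S=\sum\xi(s,a)$ and $U=\sum u(s)$, summed over its steps. The rollout is *tame* if $m\le1$ at every visited prefix, $U\le2L$ and $\|S\|_*\le3L$.

**Lemma 3.3 (Search guarantee).** With probability at least $1-\delta$, Search *succeeds*, meaning that the subsequent Draw has the following properties.

1. Each of its two rollouts is tame with probability at least $1-3\delta$.
2. In an exploration round, $\mathbb E\min\{\|\nabla h_\theta(z)\|_*^2,\,169L^2\}\ge1/4$.

*Proof sketch of Lemma 3.3.* Below the returned prefix, each further unit of cost is incurred with probability at most $1/2$, outside a rare event. The cost therefore has an exponential tail, while the flag shows that it is not negligible. See Appendix B.

### 3.3 Algorithm development

Let $\bar\sigma$ be the continuous function that equals $\sigma$ on $[-1,1]$ and has slope $1/6$ elsewhere.

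**Algorithm 1: Online DPO with prefix search**

1. Start from $\theta_0=0$ and $\Sigma_0$.
2. For $t=0,\dots,T-1$:
   - Run Search and Draw at $(\theta_t,\Sigma_t)$ to obtain $z_t$. Query one label $b_t$.
   - Set $g_t=\nabla h_{\theta_t}(z_t)$ and $v_t=\frac6\beta\big(b_t-\bar\sigma(\beta h_{\theta_t}(z_t))\big)$.
   - Update $\Sigma_{t+1}=\Sigma_t+\omega g_tg_t^\top$ and $\theta_{t+1}=\theta_t+\omega v_t\Sigma_{t+1}^{-1}g_t$.
3. Choose $t$ uniformly among the on-policy rounds with $\|\theta_t\|\le2B/\rho$, and output $\hat\theta=\theta_t$. If there is no such round, output $0$.

When $|\beta h_{\theta_t}(z_t)|\le1$, the vector $v_tg_t$ is a positive multiple of the negative DPO gradient.

## 4 Analysis

**Main Result.** Below the threshold, Algorithm 1 approaches the global optimum of the true objective.

**Theorem 4.1 (Global guarantee below the threshold).** Under Assumptions 1–3, Algorithm 1 uses $T=\lceil50dL^2/\rho^2\rceil$ labels and satisfies

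$$
\mathbb E\,\mathrm{Gap}(\pi_{\hat\theta})\le3\cdot10^4\,\frac{\rho^2}{\beta}.
$$

Its running time is polynomial in $d,H,|V|$ and $2^L$. For the smallest admissible $L$, this is polynomial in $d,H,|V|,B$ and $1/\rho$.

Running time counts real-number operations, random draws, and evaluations of $\psi$ and $\pi_{\mathrm{ref}}$.

*Proof sketch of Theorem 4.1.* We track $\Phi_t=\|\theta^\star-\theta_t\|_{\Sigma_t}^2$. While $\Phi_t\ll1/L$, the divergence terms of Lemma 3.1 are absorbed by the progress made on pairs with a common anchor. The bias adds $O(\omega\rho^2/\beta^2)$ to $\Phi_t$ per round, and the total weight is $\omega T=O(dL)$. Assumption 3 is what keeps this total below the required level. A determinant bound shows that at least half of the rounds are on-policy, and their progress controls the gap. See Appendix C.

For a reward $r$, let $\mathrm{Gap}_r$ denote the gap with $r$ in place of $r^\star$.

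**Corollary 4.2 (Worst case over the uncertainty set).** Let $\mathcal R$ be the set of all rewards $r:X\times Y\to[0,1]$ whose Bradley–Terry oracle lies in $U^W(P^\star,\rho)$. Under Assumptions 1–3,

$$
\mathbb E\sup_{r\in\mathcal R}\mathrm{Gap}_r(\pi_{\hat\theta})\le7\cdot10^4\,\frac{\rho^2}{\beta}.
$$

Thus the reward of interest need not itself be realizable. It suffices that some member of $\mathcal R$ is.

**Remark 4.3 (Drifting oracles).** The proof of Theorem 4.1 uses only that each label has conditional mean within $\rho$ of $P^{\mathrm{id}}(1\mid z_t)$. The bias may change over time and react to the learner.

**Remark 4.4 (Unbiased oracles).** The radius is only an upper bound on the bias. If $P^\star=P^{\mathrm{id}}$, choosing $\rho$ of order $\sqrt{\beta\varepsilon}$, capped by Assumption 3, gives expected gap $\varepsilon$ from $\widetilde O\big(d/(\beta\varepsilon)+d^2/\beta^2\big)$ labels.

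## 5 On the necessity of the threshold

The bounds in this section hold for learners with unlimited computation and arbitrary output policies. The first is a standard testing argument.

**Proposition 5.1 (Optimality below the threshold).** If $\max\{\rho^2,d/n\}\le\beta^2/d$, then

$$
\mathfrak M_n\ge\frac{\max\{\rho^2,\ d/n\}}{72\beta}.
$$

**Theorem 5.2 (Collapse above the threshold).** Let $n\ge1$, and let $k\ge10$ be an integer with $2^k\ge100ndH$. Suppose that $d\ge2k^2$, $B\ge4k^4$ and $\min\{H,1/\beta\}\ge200k^4$. If

$$
\rho\ge\frac{3k^6\beta}{\sqrt d},
\qquad\text{then}\qquad
\mathfrak M_n\ge\frac1{12}\min\{1,\beta H\}.
$$

The hard instances have one prompt, $k$ tokens, a uniform reference policy and a Bradley–Terry training oracle. The same bound holds for $\rho=0$ when $n\le d/(10^6k^{12}\beta^2)$.

*Proof sketch of Theorem 5.2.* A response repeatedly edits a guess of a hidden string. The optimal policy prefers the edit that repairs the first error. We choose the logits so that the log-ratios telescope unless the guess becomes exactly right. A final stage of $k$ tokens cancels the boundary term up to $\widetilde O(1/\sqrt d)$. All responses that never reach the hidden string then have the same reward up to $\widetilde O(\beta/\sqrt d)$, so the oracle may compare them by a fair coin. See Appendix D.

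**Corollary 5.3 (All-or-nothing threshold).** There is an absolute constant $C$ with the following property. Let $\Lambda=\log(2ndHB)$, and suppose that $H\ge1/\beta$, $\min\{d,B,1/\beta\}\ge C\Lambda^4$ and $n\ge C\Lambda^4d^2/\beta^2$.

1. If $\rho\le\beta/(C\Lambda\sqrt d)$, then $\ \dfrac{\rho^2+d/n}{C\beta}\le\mathfrak M_n\le C\,\dfrac{\rho^2+\Lambda^2d/n}{\beta}$.
2. If $\rho\ge C\Lambda^6\beta/\sqrt d$, then $\ \frac1{12}\le\mathfrak M_n\le1$.

*Proof.* For the upper bound in part 1, apply Theorem 4.1 with $L=\lceil20\Lambda\rceil$ and radius $\max\{\rho,L\sqrt{50d/n}\}$. This radius is at least $1/n$, it satisfies Assumption 3, and it gives $T\le n$. The lower bound is Proposition 5.1. For part 2, apply Theorem 5.2 with $k=\lceil\log_2(100ndH)\rceil$, and note that $\mathrm{Gap}(\pi_{\mathrm{ref}})\le1$. ∎

Across a polylogarithmic window in $\rho$, the minimax loss jumps from $O(\beta/d)$ to a constant.

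## 6 Conclusion

For autoregressive log-linear policies, the tolerable oracle bias is $\beta/\sqrt d$ up to logarithmic factors. Below this level, online DPO with prefix search attains the optimal loss $O(\rho^2/\beta)$ in polynomial time with a nearly optimal number of labels. Above it, no objective or sampling rule gives a vanishing worst-case loss from polynomially many labels.

## Appendix A. Related Work

The closest algorithm is MTSS (Foster et al., 2025). It learns realizable autoregressive linear softmax policies from polynomially many unbiased reward queries. We take two ideas from that work: learning backward from uncertain prefixes, and using KL regularization to make errors in the continuation second order. MTSS also handles stochastic transitions with resets, and its running time depends on token-level coverage rather than on $|V|$. Our additions are the optimal tolerance to bias, the optimal error and the optimal leading-order label complexity. Our update is an online Newton step (Hazan et al., 2007), and the search resembles a reverse curriculum (Florensa et al., 2017).

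Rates of order $1/(\beta\varepsilon)$, with lower bounds, are known for KL-regularized bandits (Zhao et al., 2024). Hong et al. (2026) allow misspecification in an oracle model of computation. Their bounds involve either the eluder dimension of the response-level reward class, or per-step rewards with approximately representable Bellman backups. Assumption 1 provides neither kind of control. Kim et al. (2026) and Huang et al. (2026) analyze on-policy methods through coverage. Amortila et al. (2024) avoid amplification of misspecification with a sample size proportional to a coverage coefficient, which can be exponential here.

Thresholds of the form (suboptimality gap)$/\sqrt d$ appear in Du et al. (2020b) and Zhang et al. (2023). The loss forced there has the order of that gap, whereas the loss in Theorem 5.2 is far larger than $\beta$ and $\rho\sqrt d$. Exponential lower bounds for unregularized linear value functions are due to Weisz et al. (2021, 2022). Editing a guess of a hidden hypercube point is an idea used by Weisz et al. (2022) and Kane et al. (2023). Treating an unregularized instance as a misspecified regularized one incurs an error of up to $\beta H\log|V|$, far above our threshold, so we must cancel the softmax normalizers. We do this with the classical move-to-front rule (see Sleator and Tarjan, 1985). Our final stage adapts the nearly orthogonal features of Du et al. (2020a).

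## Appendix B. Proof of Lemma 3.3

### B.1 Auxiliary facts

Put

$$
D=2HB/\rho,\qquad\zeta=6\rho/\beta,\qquad R^2=600\,dL\zeta^2.
$$

Assumption 3 gives $\rho\le10^{-4}$, $L\ge198$ and $dD\le e^{L/20}$. Also $50dL\le\omega T\le51dL$, so $TD^2/\rho^2\le51L^2(dD)^6$. Consequently,

$$
100\,T\delta D^2\le\rho^2\le\zeta^2,\qquad
\log(1+204LD^2)\le L,\qquad
\omega L^3\le10^{-8},\qquad
LR^2\le\tfrac1{2304}.\tag{2}
$$

Since $\Sigma\succeq\Sigma_0$, we always have

$$
\|\xi(s,a)\|_*\le D/H,\qquad\|\nabla h_\theta(z)\|_*\le2D.\tag{3}
$$

We use the following consequence of Pinelis (1994, Theorem 3.4). Suppose a Hilbert-space martingale starts at $0$, has increments of norm at most $1$, and has conditional second moments of increments that sum to at most $\nu$. Then its final value has norm at least $r$ with probability at most

$$
2\exp\big(-r^2/(2\nu+2r/3)\big).\tag{4}
$$

### B.2 Proof of the lemma

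Call $s$ *hot* if $p(s)>1/2$. Every prefix with $m(s)>1$ is hot, because $p(s)=1$.

**Step 1: The tests are accurate.** A test errs if it flags a prefix with $p<1/4$ or fails to flag a hot prefix. By Hoeffding's inequality, this has probability at most $e^{-M/32}$. Apart from its tests, Search draws at most $3H$ batches of $M$ rollouts, so it runs at most $M^3$ tests. Some test errs with probability at most $M^3e^{-M/32}\le\delta/2$.

Suppose that each rollout of a batch has probability more than $\delta$ of containing a hot prefix among those to be tested. The whole batch then contains none with probability at most $e^{-\delta M}\le\delta/(10H)$.

By a union bound, the following holds with probability at least $1-\delta$.

- If Search returns $\bot$, a rollout from a fresh prompt visits a hot prefix with probability at most $\delta$.
- If Search returns $s$, then $p(s)\ge1/4$. A rollout from either anchor visits a hot prefix longer than $s$ with probability at most $\delta$.

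Assume this from now on.

**Step 2: Rollouts are tame.** Let $A$ be the event that the first prefix of the rollout has $m\le1$ and no later prefix is hot. Step 1 and the definition of anchors give $\mathbb P(A)\ge1-\delta$. On $A$, every visited prefix has $m\le1$ and $c=u$.

Starting from the second prefix, divide the rollout into consecutive blocks, closing a block as soon as its cost reaches $1$. A closed block costs less than $2$. Given the past, a block that starts at $s'$ closes with probability $p(s')$. Hence the probability that the first $L$ blocks all start at non-hot prefixes and all close is at most $2^{-L}=\delta$. On $A$, outside this event,

$$
U\le1+2(L-1)+1=2L.
$$

Stop the martingale of partial sums of $S$ just before the first step at which $m>1$ or the running sum of $u$ exceeds $2L$. This rule is predictable. By (4) with $\nu=2L$ and $r=3L$, the stopped martingale exceeds $3L$ in norm with probability at most $2e^{-3L/2}\le\delta$. The three exceptional events have total probability at most $3\delta$, which proves part 1.

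**Step 3: Exploration is informative.** Write $g=\nabla h_\theta(z)=g^0+S_1-S_2$, where $S_j$ belongs to the $j$th rollout. Here $g^0=\psi(s,a_{i_1})-\psi(s,a_{i_2})$ if $m(s)>1$, and $g^0=0$ otherwise. Given $i_1,i_2$, the vectors $S_1,S_2$ are independent and centered. By (3), the event that some rollout is not tame contributes at most $24\delta D^2$ to $\mathbb E\|g\|_*^2$.

Suppose that $m(s)\le1$. Then $\mathbb E\|g\|_*^2=2\,\mathbb EU\ge2(1/4-3\delta)$, because a tame rollout has cost $U$. For tame pairs, $\|g\|_*\le6L$. The truncated moment in part 2 is therefore at least $1/2-30\delta D^2\ge1/4$.

Suppose that $m(s)>1$. Jensen's inequality gives $\lambda:=\|\psi(s,a_1)-\psi(s,a_2)\|_*\ge m(s)>1$. If $\lambda\le7L$, then $\mathbb E\|g\|_*^2\ge\lambda^2/2$ and tame pairs have $\|g\|_*\le13L$, so the same bound holds. If $\lambda>7L$, then with probability at least $1/2-6\delta$ the pair is tame and $i_1\ne i_2$. In that event $\|g\|_*\ge L$. This proves part 2. ∎

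## Appendix C. Convergence analysis

Let $\mathbb E_t$ denote expectation given everything up to the end of Search in round $t$. Write

$$
\Delta_t=\theta^\star-\theta_t,\qquad
\Phi_t=\Delta_t^\top\Sigma_t\Delta_t,\qquad
q_t=\langle g_t,\Delta_t\rangle,
$$

$$
\gamma_t=\frac{\omega\|g_t\|_*^2}{1+\omega\|g_t\|_*^2},\qquad
\eta_t=\frac6\beta\big(b_t-P^\star(1\mid z_t)\big).
$$

The norm $\|\cdot\|_*$ in round $t$ is taken with respect to $\Sigma_t$. For the $j$th rollout of the round, sum over its steps to define

$$
K_j=\sum\kappa(s),\qquad W_j=\sum\mathbb E_{a\sim\pi_{\theta_t}(\cdot\mid s)}\langle\Delta_t,\xi(s,a)\rangle^2,
$$

and put $\bar K_t=K_1-K_2$. The prefixes before the anchors are common to both responses, so Lemma 3.1 gives

$$
h_{\theta^\star}(z_t)-h_{\theta_t}(z_t)=q_t-\bar K_t.\tag{5}
$$

If $\Phi_t\le R^2$, then $|\langle\Delta_t,\xi\rangle|\le R\|\xi\|_*$ with $R\le1$. Lemma 3.1 and (3) then give

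$$
0\le K_j\le D\ \text{ always},\qquad K_j\le W_j\le2LR^2\ \text{ for a tame rollout}.\tag{6}
$$

### C.1 Auxiliary lemmas

**Lemma C.1 (One-step inequality).** If $\Phi_t\le R^2$ and both rollouts are tame, then

$$
\frac{\Phi_{t+1}-\Phi_t}{\omega}\le(1-\gamma_t)\Big(-\frac{q_t^2}2-2q_t\eta_t\Big)+9\bar K_t^2+4\zeta^2+\frac{36\gamma_t}{\beta^2}.
$$

*Proof.* The Sherman–Morrison formula gives $\omega g_t^\top\Sigma_{t+1}^{-1}g_t=\gamma_t$. Expanding the update and dropping the index $t$ on the right,

$$
\frac{\Phi_{t+1}-\Phi_t}{\omega}=q^2-2vq+\gamma v^2=(1-\gamma)(q^2-2vq)+\gamma(v-q)^2.
$$

The slope of $6\bar\sigma$ lies in $[1,3/2]$, and $\bar\sigma(\beta h_{\theta^\star})=P^{\mathrm{id}}$. By (5) and Assumption 2,

$$
v=\lambda(q-\bar K)+\iota+\eta\qquad\text{for some }\lambda\in[1,3/2],\ |\iota|\le\zeta.
$$

Therefore

$$
q^2-2vq\le-q^2+3|q\bar K|+2|q|\zeta-2q\eta\le-\tfrac12q^2+9\bar K^2+4\zeta^2-2q\eta.
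$$

Next, $6\bar\sigma(r)-r\in[2,4]$ for all real $r$, and $|\beta h_{\theta^\star}|\le1$. Hence $|v-(h_{\theta^\star}-h_\theta)|\le5/\beta$. Since $|\bar K|\le1$ by (2) and (6), equation (5) gives $|v-q|\le6/\beta$. ∎

**Lemma C.2 (Multiplicative concentration).** Let $Z_t\in[0,b]$ be determined by the end of round $t$. Each of the following inequalities holds for all $N\le T$ simultaneously with probability at least $1-e^{-L}$:

$$
\sum_{t<N}Z_t\le2\sum_{t<N}\mathbb E_tZ_t+bL,
\qquad
\sum_{t<N}Z_t\ge\frac12\sum_{t<N}\mathbb E_tZ_t-bL.
$$

*Proof.* On $[0,1]$ we have $e^r\le1+2r$ and $e^{-r}\le1-r/2$. Thus the exponentials of $\sum(Z_t-2\mathbb E_tZ_t)/b$ and $\sum(\frac12\mathbb E_tZ_t-Z_t)/b$ are supermartingales. Apply Ville's maximal inequality. ∎

### C.2 Proof of Theorem 4.1

**Step 1: Compare the nonlinear error with the progress.** Let $I_t$ indicate that Search succeeds in round $t$ and $\Phi_t\le R^2$. Let $I_t'$ indicate that both rollouts are tame. Define

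$$
F_t=I_t\,\mathbb E_tW_1,\qquad
A_t=I_tI_t'\,\bar K_t^2,\qquad
Q_t=I_tI_t'\,\mathbf 1\{i_1=i_2\}\,q_t^2.
$$

Both $A_t$ and $Q_t$ lie in $[0,36L^2R^2]$. By (6), $A_t\le2LR^2I_t(W_1+W_2)$, so

$$
\mathbb E_tA_t\le4LR^2F_t.\tag{7}
$$

If $i_1=i_2$, then $q_t=\langle\Delta_t,S_1-S_2\rangle$. Given the common anchor, its second moment is twice the conditional mean of $W_1$, by orthogonality of martingale increments. Hence $\mathbb E_t[\mathbf 1\{i_1=i_2\}q_t^2]=\mathbb E_tW_1$. When $I_t=1$, pairs that are not tame contribute at most $24\delta D^2\le\zeta^2$. Therefore

$$
\mathbb E_tQ_t\ge F_t-\zeta^2.\tag{8}
$$

**Step 2: The good event.** Given the past and $z_t$, the variable $-2(1-\gamma_t)q_t\eta_t$ is centered and has range $12(1-\gamma_t)|q_t|/\beta$. Apply Hoeffding's lemma with parameter $\beta^2/72$, and then Ville's inequality. With probability at least $1-e^{-L}$, for all $N\le T$,

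$$
-2\sum_{t<N}(1-\gamma_t)q_t\eta_t\le\frac14\sum_{t<N}(1-\gamma_t)q_t^2+\frac{72L}{\beta^2}.\tag{9}
$$

Put $Z_t=\min\{\|g_t\|_*^2,169L^2\}$. The *good event* is that all of the following hold:

- every Search succeeds and every rollout of Draw is tame;
- inequality (9);
- the upper bound of Lemma C.2 for $A_t$, and its lower bound for $Q_t$ and for $Z_t$.

By Lemma 3.3, it fails with probability at most $7T\delta+4e^{-L}\le11T\delta$. Steps 3 and 4 take place on this event.

**Step 3: At least half of the rounds are on-policy.** By the matrix determinant lemma, the AM–GM inequality, (2) and (3),

$$
\sum_{t<T}\log\big(1+\omega\|g_t\|_*^2\big)=\log\frac{\det\Sigma_T}{\det\Sigma_0}\le d\log\Big(1+\frac{4\omega TD^2}{d}\Big)\le dL.
$$

Each summand is at least $\gamma_t$. It is also at least $\omega Z_t/2$, because $\omega Z_t\le1$. Thus

$$
\sum_{t<T}\gamma_t\le dL,\qquad\sum_{t<T}Z_t\le\frac{2dL}\omega\le\frac T{25}.\tag{10}
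$$

Let $T_{\mathrm{exp}}$ be the number of exploration rounds. Lemmas 3.3 and C.2 give $\sum Z_t\ge T_{\mathrm{exp}}/8-169L^3$. Since $T\ge10^8L^3$,

$$
T_{\mathrm{exp}}\le\tfrac8{25}T+1352L^3\le T/2.
$$

**Step 4: The potential stays small.** We prove by induction on $N\le T$ that

$$
\Phi_N+\frac{\omega}{32}\sum_{t<N}F_t\le R^2.\tag{11}
$$

For $N=0$, we have $\Phi_0\le\rho^2\le\zeta^2$. Suppose that (11) holds before $N$. Then $I_t=I_t'=1$ for all $t<N$.

When $i_1=i_2$, we have $\gamma_t\le36L^2\omega\le1/2$. Hence $(1-\gamma_t)q_t^2\ge Q_t/2$ in every such round $t$, and trivially in the others. Summing Lemma C.1 and using (9) and (10),

$$
\Phi_N\le\zeta^2+\omega\sum_{t<N}\Big(9A_t-\frac{Q_t}8+4\zeta^2\Big)+\frac{108\,\omega dL}{\beta^2}.
$$

By Lemma C.2, (7) and (8),

$$
\sum_{t<N}\Big(9A_t-\frac{Q_t}8\Big)\le\Big(72LR^2-\frac1{16}\Big)\sum_{t<N}F_t+N\zeta^2+360L^3R^2.
$$

By (2), $72LR^2\le1/32$ and $360\omega L^3\le1/2$. Also $\omega T\le51dL$ and $108\omega/\beta^2\le3\zeta^2$. We conclude that

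$$
\Phi_N+\frac{\omega}{32}\sum_{t<N}F_t\le(1+255+3)\,dL\zeta^2+\frac{R^2}2\le R^2.
$$

**Step 5: From the potential to the gap.** On the good event, (11) gives $\sum_{t<T}F_t\le32R^2/\omega\le384\,T\zeta^2$. In an on-policy round, (1), the chain rule for KL and (6) give

$$
\mathrm{Gap}(\pi_{\theta_t})=\beta\,\mathbb E_tK_1\le\beta(F_t+3\delta D)\le\beta(F_t+\zeta^2).
$$

Moreover, $\Phi_t\le1$ implies $\|\theta_t\|\le B+B/\rho\le2B/\rho$, so every on-policy round is eligible for output. By Step 3, their average gap is at most $769\beta\zeta^2=27684\,\rho^2/\beta$.

Outside the good event, $\|\hat\theta\|\le2B/\rho$ gives $\ell_{\hat\theta}\le2D$, and hence a gap of at most $1+2D\le3D$. This contributes at most $33T\delta D\le\rho^2$ to the expectation, which proves the bound.

Finally, each Search generates $O(H^3M^2)$ tokens, and each token takes time polynomial in $d$ and $|V|$. Since $T\le2^L$ by (2), the running time is as claimed. ∎

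### C.3 Proof of Corollary 4.2

Fix $r\in\mathcal R$ and a prompt. The oracles of $r$ and $r^\star$ differ by at most $2\rho$, and $\sigma'\ge1/6$ on $[-1,1]$. Thus $f=(r-r^\star)/\beta$ takes values in an interval of length $2\zeta$.

Let $\pi_r\propto\pi^\star e^f$ be the optimal policy for $r$, and put $K=\mathrm{KL}(\pi\|\pi^\star)$. Hoeffding's lemma and Pinsker's inequality give

$$
\mathrm{KL}(\pi\|\pi_r)=K-\mathbb E_\pi f+\log\mathbb E_{\pi^\star}e^f\le K+2\zeta\sqrt{K/2}+\zeta^2/2\le2K+\zeta^2.
$$

So $\mathrm{Gap}_r(\pi)\le2\,\mathrm{Gap}(\pi)+36\rho^2/\beta$ for every $\pi$ and every $r\in\mathcal R$. Apply Theorem 4.1. ∎

## Appendix D. Lower bounds

### D.1 Proof of Proposition 5.1

Take $d$ equally likely prompts, two tokens and a uniform reference. At prompt $i$, the first token has feature $e_i$ if it is $1$. All other features are zero. Let $\gamma=\max\{\rho,\sqrt{d/n}\}/\beta\le d^{-1/2}$, and draw $\theta^\star$ uniformly from $\{\pm\gamma\}^d$. The rewards $\frac12\pm\beta\theta_i^\star/2$, according to the first token, satisfy Assumption 1.

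Guess that $\theta_i^\star>0$ when the output policy gives token $1$ probability more than $1/2$. If the guess is wrong, Pinsker's inequality shows that the gap at prompt $i$ is at least $2\beta(\gamma/6)^2$. It therefore suffices to show that the error probability, averaged over $i$, is at least $1/4$.

If $\beta\gamma=\rho$, the fair coin is an admissible training oracle, and the error probability is $1/2$.

Otherwise let $P^\star=P^{\mathrm{id}}$, and let $n_i$ count the labels at prompt $i$. Flipping $\theta_i^\star$ changes the law of the transcript by at most $\mathbb E[n_i]\beta^2\gamma^2/2$ in KL divergence. By Pinsker's and Jensen's inequalities, the total variation distance averaged over $i$ is at most $\sqrt{n\beta^2\gamma^2/(4d)}=1/2$. The average error probability is thus at least $1/4$. ∎

### D.2 Proof of Theorem 5.2

Let $V=\{1,\dots,k\}$, let $\pi_{\mathrm{ref}}$ be uniform, and put $G=\min\{H,1/\beta\}/8\ge25k^4$. The instances are indexed by a secret $w\in\{1,2\}^k$. Steps 1 and 2 specify the logits of $\pi^\star$, and Step 3 realizes them with features that do not depend on $w$.

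**Step 1: The editing stage.** A prefix determines an ordered list of $k$ claims, one for each coordinate $i$, of the form "$w_i=1$" or "$w_i=2$". Initially the list is "$w_1=1$", …, "$w_k=1$". Token $j$ negates the claim in position $j$ and moves it to the front. The list does not depend on $w$.

Let $f_j$ indicate that the claim in position $j$ is false, and put $\Psi=\sum_jjf_j$. Give token $j$ the logit $-kC_j$, where

$$
C_j=\sum_{i<j}f_i+(j+1)(1-f_j).
$$

After token $j$, the potential becomes $\Psi'=\Psi+\sum_{i<j}f_i-jf_j+(1-f_j)$. Hence

$$
C_j=j+\Psi'-\Psi.\tag{12}
$$

Call the step a *hit* if all claims are true before the token is chosen. If it is not a hit, $C_j=0$ exactly at the first false position. If it is a hit, $C_j=j+1$, with minimum $2$. In both cases the minimizer is unique and all values are integers. Therefore, up to an error of at most $ke^{-k}$,

$$
\log\frac{\pi^\star(j\mid s)}{\pi_{\mathrm{ref}}(j\mid s)}=-(kj-\log k)-k(\Psi'-\Psi)+2k\,\mathbf 1\{\text{hit}\}.\tag{13}
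$$

The stage ends when the sum of $kj-\log k$ over its tokens first reaches $G$. Each term lies in $[k/2,k^2]$. So the stage has at most $2G/k+1$ tokens, and the sum exceeds $G$ by some $o\in[0,k^2]$. Neither the length nor $o$ depends on $w$.

Let $\Psi_0$ and $\Psi_{\mathrm{end}}$ be the first and last potentials, and put $\phi=o+k\Psi_{\mathrm{end}}\in[0,k^3]$. If there are $N_{\mathrm{hit}}$ hits, the right sides of (13) sum to

$$
-G+k\Psi_0-\phi+2kN_{\mathrm{hit}}.\tag{14}
$$

**Step 2: The spelling stage.** The next $k$ tokens $a_1,\dots,a_k$ are read as a guess of $w$. Put

$$
\Gamma_j=k^3+k-\phi+j\log k\in[k,2k^3].
$$

Consider first the idealized logit $\Gamma_j\mathbf 1\{a_{1:j}=w_{1:j}\}$ for the $j$th token. Up to an error of $ke^{-k}$ per token, the log-ratio is:

- $\log k$ for each correct token before the first mistake;
- $\log k-\Gamma_j$ for a first mistake at position $j$;
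- $0$ for every later token.

If there is a mistake, the total is $j\log k-\Gamma_j=\phi-k^3-k$, whatever $j$ is. This cancels $\phi$ in (14). If there is no mistake, the total is larger by $\Gamma_k$.

The two stages use at most $2G/k+1+k\le H$ tokens. All remaining tokens have zero features.

**Step 3: Realization in dimension $d$.** Let $d_0=\lfloor d/(2k^2)\rfloor\ge d/(4k^2)$. Assign to each string over $\{1,2\}$ of length at most $k$ an independent uniform vector $\chi\in\{\pm d_0^{-1/2}\}^{d_0}$. There are at most $4^k$ pairs of distinct strings of equal length. By Hoeffding's inequality, each pair has inner product exceeding $2\sqrt{k/d_0}$ in absolute value with probability at most $2e^{-2k}$. We may therefore fix the vectors so that all these inner products are bounded in absolute value by

$$
\epsilon=\min\{1,\ 4k^{3/2}/\sqrt d\}.
$$

Set $\chi=0$ on all other strings. The actual logit in the spelling stage is $\Gamma_j\langle\chi(a_{1:j}),\chi(w_{1:j})\rangle$. It differs from the idealized logit by at most $2k^3\epsilon$, so each of the $k$ log-ratios changes by at most $4k^3\epsilon$.

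Let $\tilde w=(1,2w_1-3,\dots,2w_k-3)\in\{\pm1\}^{k+1}$. For a fixed prefix, $-kC_j$ and $\Gamma_j$ are affine functions of $w$, bounded by $2k^3$ in absolute value. Any such function equals $2k^3\langle\tilde w,\varphi\rangle$ for some $\varphi$. Moreover $\|\varphi\|\le1$, because $\|\varphi\|^2$ is the mean of $\langle\tilde w,\varphi\rangle^2$ over $w$. Set

$$
\theta^\star=2k^3\,\tilde w\otimes\big(1,\chi(w_{1:1}),\dots,\chi(w_{1:k})\big).
$$

In the editing stage use the feature $\varphi\otimes(1,0,\dots,0)$. For the $j$th spelling token use $\varphi\otimes(0,\dots,\chi(a_{1:j}),\dots,0)$, with $\chi(a_{1:j})$ in the slot of $\chi(w_{1:j})$. These features produce the stated logits, have norm at most $1$, and do not depend on $w$. The dimension is $(k+1)(1+kd_0)\le d$, and $\|\theta^\star\|=2k^3(k+1)\le B$.

**Step 4: The reward and the training oracle.** Put $\ell_0=-G+k\Psi_0-k^3-k\le-G$, which does not depend on the response. Steps 1–3 show that for every $y$,

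$$
\Big|\ell_{\theta^\star}(y)-\ell_0-2kN_{\mathrm{hit}}-\Gamma_k\mathbf 1\{a_{1:k}=w\}\Big|\le\mathcal E:=\frac kd+4k^4\epsilon.
$$

Here we used $Hke^{-k}\le k/d$. Note that $\mathcal E\le5k^4\le G/5$ and $\mathcal E\le17k^{11/2}/\sqrt d$.

Define $r^\star=\beta(\ell_{\theta^\star}-\ell_0+\mathcal E)$. Then

$$
0\le r^\star\le\beta(4G+2k+2k^3+2\mathcal E)\le5\beta G\le1.
$$

Its optimal policy is $\pi_{\theta^\star}$, so Assumption 1 holds. Moreover,

$$
J(\pi^\star)=\mathbb E_{\pi^\star}[r^\star-\beta\ell_{\theta^\star}]=\beta(\mathcal E-\ell_0)\ge\beta(G+\mathcal E).\tag{15}
$$

Call a response *ordinary* if it has no hit and does not spell $w$. Ordinary responses have $r^\star\le2\beta\mathcal E$. Let $P^\star$ be the Bradley–Terry oracle of the reward that equals $0$ on ordinary responses and $r^\star$ elsewhere. Since $\sigma$ is $\frac14$-Lipschitz and $k\ge10$,

$$
|P^\star-P^{\mathrm{id}}|\le\frac{\beta\mathcal E}2\le\rho_0:=\frac{3k^6\beta}{\sqrt d}.
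$$

Thus Assumption 2 holds whenever $\rho\ge\rho_0$. This oracle compares two ordinary responses by a fair coin.

**Step 5: The learner does not find the secret.** Draw $w$ uniformly. A fixed response fails to be ordinary for at most $H$ values of $w$, one for each editing step and one for the spelled string.

Run the learner with fair coins as labels, and draw a response $\hat y$ from its output. This run is independent of $w$. With probability at least $1-(2n+1)H2^{-k}\ge0.99$, its $2n$ queried responses and $\hat y$ are all ordinary. We can couple it with the real run so that the two agree on this event. Hence $\hat y$ is ordinary in the real run with probability at least $0.99$.

For the claim about $\rho=0$, replace $P^\star$ by $P^{\mathrm{id}}$. Both take values in $[\sigma(-1),\sigma(1)]$, so the KL divergence per label is at most $6\rho_0^2$. The law of $\hat y$ changes by at most $\sqrt{3n\rho_0^2}\le0.01$ in total variation.

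In both cases $\hat y$ is ordinary with probability at least $0.98$. The output policy $\hat\pi$ therefore satisfies

$$
\mathbb EJ(\hat\pi)\le\mathbb E\,r^\star(\hat y)\le2\beta\mathcal E+\frac{\beta G}{10}.
$$

Together with (15), this gives

$$
\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\beta\Big(G-\mathcal E-\frac G{10}\Big)\ge\frac{7}{10}\beta G\ge\frac1{12}\min\{1,\beta H\}.
$$

Some $w$ attains at least this average. ∎

## Appendix E. Limitations and future work

The threshold is located only up to logarithmic factors, and the constants are not optimized. Algorithm 1 takes an upper bound on the bias as input. Its search has a polynomial running time of high degree, and we report no experiments.

The upper bound covers autoregressive policies with fixed features and rewards in $[0,1]$. It does not cover training of the features. The lower bound uses a vocabulary of logarithmic size, and we do not know whether two tokens suffice for a constant loss at the threshold.

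For an unbiased oracle and long responses, our results place the number of labels needed for a small constant gap between $\widetilde\Omega(d/\beta^2)$ and $\widetilde O(d^2/\beta^2)$. Closing this factor of $d$ remains open.
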